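# The statistical price of cycling in robust coordinate gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust coordinate gradient descent updates one parameter at a time with a robust estimate of the corresponding partial derivative. We show that the order of the updates governs its final accuracy. In dimension $d$, cycling through the coordinates multiplies the worst-case statistical error of random sampling by $(4/\pi^2+o(1))d^2$. In particular, the factor $O(d)$ stated by Gaïffas and Merad (2022) is incorrect. No deterministic cycling rule, even an adaptive one, does better than $d^2/\log^2 d$ on smooth strongly convex objectives. The loss also occurs with an actual estimator. For Median-of-Means on a Gaussian regression problem with corruption rate $\eta$, random sampling reaches an excess risk $O(\eta d)$. The usual cyclic order has worst-case excess risk of order $\eta d^3$, and it can diverge when $\eta$ is only of order $d^{-3}$. Finally, soft-thresholding the estimates reduces the factor $d^2$ to a constant.

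## 1 Introduction

A common way to learn from corrupted data is to run a first-order method on robust estimates of the derivatives of the risk. Gaïffas and Merad (2022), henceforth [GM], do this with coordinate gradient descent (CGD). Each step then needs only a univariate mean estimator, so that robustness adds little computation. They analyze both random sampling and deterministic cycling of the coordinates, and obtain a weaker statistical guarantee for the latter. We determine how far this guarantee can be improved.

**Setting.** Let $R:\mathbb R^d\to\mathbb R$ be a risk with gradient $g$, minimizer $\theta^\star$ and excess risk $\mathcal E(\theta)=R(\theta)-R(\theta^\star)$. We write $[d]=\{1,\dots,d\}$, $e_j$ for the canonical basis vectors, $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

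**Assumption 1.** *The risk is differentiable and $\lambda$-strongly convex, and $|g_j(\theta+he_j)-g_j(\theta)|\le |h|$ for all $\theta,h,j$.*

These are the smoothness and convexity assumptions of [GM], taken on $\mathbb R^d$ with coordinate Lipschitz constants $L_j=1$. They imply $\lambda\le1$. By rescaling, our upper bounds hold for general $L_j$ and step-sizes $1/L_j$, with $\lambda$ replaced by $\lambda/\max_j L_j$ and $\epsilon_j$ below by $\epsilon_j/\sqrt{L_j}$.

Estimators $\hat g_1,\dots,\hat g_d$ have *error vector* $\epsilon$ if $|\hat g_j(\theta)-g_j(\theta)|\le\epsilon_j$ for all $\theta$ and $j$. This is the event on which the convergence analysis of [GM] takes place. Robust CGD iterates
$$\theta^{(t+1)}=\theta^{(t)}-\hat g_{j_t}(\theta^{(t)})\,e_{j_t}.\tag{1}$$

**Sampling and cycling.** For independent uniform $j_t$, Theorem 1 of [GM] gives
$$\mathbb E\,\mathcal E(\theta^{(T)})\le\Big(1-\frac\lambda d\Big)^T\mathcal E(\theta^{(0)})+\frac{\|\epsilon\|^2}{2\lambda}.\tag{2}$$
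A *cycling* is a sequence of coordinates such that $\{j_{kd},\dots,j_{kd+d-1}\}=[d]$ for every $k\ge0$. Theorem 2 of [GM] states that every cycling has statistical error at most $6(d+1)\|\epsilon\|^2/(2\lambda)$.

One might expect even the factor $d$ to be removable. If (1) converges under a cycling, its limit satisfies $|g_j|\le\epsilon_j$ for all $j$, and so has excess risk at most $\|\epsilon\|^2/(2\lambda)$. However, the iterations need not converge. Small errors can sustain a large oscillation.

**Main contributions.**

- We prove that the worst-case factor lost by cycling is $(4/\pi^2+o(1))d^2$ (Section 2.1).
- We prove that every deterministic cycling rule loses a factor of order at least $d^2/\log^2d$, even when started at the minimizer (Section 2.2).
- We show that the factor $d^2$ is attained by Median-of-Means on Gaussian data, with outliers that take two values and carry correct labels. We also find the order of the corruption rate at which the algorithm starts to diverge (Section 3).
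- We show that soft-thresholding reduces the factor to $8$ (Section 5).

All proofs are in Appendix A.

## 2 Robust coordinate gradient descent with deterministic cycling

### 2.1 The worst cycling

Put
$$A_d=\Big(2+\frac1{\sin\frac{\pi}{2d+4}}\Big)^2=\Big(\frac4{\pi^2}+o(1)\Big)d^2 .$$

**Theorem 1.** *Grant Assumption 1. For any cycling and any estimators with error vector $\epsilon$, we have for all $k\ge0$*
$$\mathcal E(\theta^{(kd)})\le\Big(1+\frac{2\lambda}{A_d}\Big)^{-k}\mathcal E(\theta^{(0)})+A_d\frac{\|\epsilon\|^2}{2\lambda}.$$

This constant is asymptotically attained by least squares with equicorrelated features, whose covariance is $\Sigma_\lambda=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top$.

**Theorem 2.** *Let $d\ge2$, $\lambda\in(0,1)$ and $\mathcal E(\theta)=\frac12(\theta-\theta^\star)^\top\Sigma_\lambda(\theta-\theta^\star)$. Consider the cycling $1,\dots,d,d,\dots,1,1,\dots$ There are an initial iterate and Lipschitz continuous estimators with error vector $\epsilon\ne0$ such that, for every $t\ge0$,*
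$$\mathcal E(\theta^{(t)})\ge(1-\lambda)^2\cot^2\Big(\frac\pi{2d}\Big)\frac{\|\epsilon\|^2}{2\lambda}.$$

Since $\cot^2(\pi/2d)\sim4d^2/\pi^2$, the two theorems match as $\lambda\to0$ and $d\to\infty$.

**Comparison with [GM].** We have $\cot^2(\pi/2d)>6(d+1)$ for $d\ge16$. Theorem 2 with small $\lambda$ is therefore a counterexample to Theorem 2 of the January 2022 version of [GM]. Our trajectory is periodic, so restricting to a large compact parameter set, as they do, changes nothing. The step that fails in their proof is the bound $\|\nabla g_j\|\le L_j$. Coordinate smoothness controls the diagonal of the Hessian, while the rows of $\Sigma_\lambda$ have norm of order $\sqrt d$. Their bound (2) is unaffected.

### 2.2 The best cycling

One could hope to recover (2) with a better schedule, such as a pseudo-random one or one that reacts to oscillations. A *deterministic cycling rule* chooses $j_t$ as an arbitrary function of $\theta^{(0)},\dots,\theta^{(t)}$, subject only to always producing a cycling. It can thus use every estimate computed so far.

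**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $0<\lambda\le c$ and let $T$ be an integer with $d^3/\lambda\le T\le \exp(cd)$. For every deterministic cycling rule, there are a risk satisfying Assumption 1 and estimators with error vector $\epsilon\neq0$ such that the iterations started at $\theta^{(0)}=\theta^\star=0$ satisfy*
$$\mathcal E(\theta^{(T)})\ge c\,\frac{d^2}{\log^2T}\,\frac{\|\epsilon\|^2}{2\lambda}.$$

Taking $\lambda=c$ and $T=\lceil d^3/c\rceil$ gives a factor of order $d^2/\log^2d$. Since $\mathcal E(\theta^{(0)})=0$, none of it is optimization error.

The proof first chooses the trajectory, a slowly rescaled walk on the vertices of a cube. It then builds a convex risk around this trajectory. Along the walk, each partial derivative is small when its coordinate is visited and large between visits. This risk is a general convex function, and we do not claim that it comes from a linear model.

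## 3 Median-of-Means on Gaussian data

In Section 2 we chose the estimators freely. We now use the Median-of-Means (MOM) estimator of [GM] with the square loss. The $n=KN$ samples are split into $K$ blocks of size $N$, once and independently of the data. Then $\hat g_j(\theta)$ is the median of the $K$ block averages of $(X_i^\top\theta-Y_i)X_i^j$.

**Assumption 2.** *Under $P$, we have $X\sim\mathcal N(0,\Sigma_{1/2})$ and $Y=X^\top\theta^\star+\sigma Z$, where $\sigma>0$ and $Z$ is an independent standard Gaussian. The risk is $R(\theta)=\frac12\mathbb E_P(X^\top\theta-Y)^2$. The samples are i.i.d. from $(1-\eta)P+\eta Q$, and $K=24\eta n$.*

With this choice of $K$, there are at most $K/12$ outliers with probability at least $1-\exp(-K/72)$. This is the condition under which [GM] analyze MOM.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, under Assumption 2 with $d\ge C$ and $K\ge Cd$, each of the following holds with probability at least $1-\exp(-cK)$ over the sample.*

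*(a) If $\eta\le c/d$, then for any given $Q$ and $\theta^\star$, uniform sampling satisfies*
$$\limsup_{t\to\infty}\mathbb E\,\mathcal E(\theta^{(t)})\le C\sigma^2\eta d,$$
*where the expectation is over the coordinates.*

*(b) If $\eta\le c/d^3$, then for any given $Q$ and $\theta^\star$, every cycling satisfies*
$$\limsup_{k\to\infty}\mathcal E(\theta^{(kd)})\le C\sigma^2\eta d^3.$$

*(c) Let $\eta\le c/d^2$. There are non-random $\theta^\star$ and $Q$, with $Q$ supported on two points satisfying $Y=X^\top\theta^\star$, such that the cycling $1,\dots,d,1,\dots,d,\dots$ started at $\theta^{(0)}=0$ satisfies*
$$\mathcal E(\theta^{(0)})\le C\sigma^2\eta d\qquad\text{and}\qquad\liminf_{k\to\infty}\mathcal E(\theta^{(kd)})\ge c\,\sigma^2\eta d^3.$$
*If moreover $\eta\ge C/d^3$, then $\mathcal E(\theta^{(kd)})\to\infty$ geometrically.*

On the same data and with the same estimator, cycling is therefore $d^2$ times less accurate than sampling, even from an accurate initial point. At $\eta$ of order $d^{-3}$, sampling achieves excess risk $O(\sigma^2/d^2)$ while cycling can diverge. This persists as $n\to\infty$ with $\eta$ fixed.

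**About the mechanism.** With equicorrelated features, exact cyclic CGD has a weakly damped mode. A sinusoidal profile of $\theta-\theta^\star$ travels around the coordinates and loses only a fraction of order $d^{-2}$ of its energy per cycle.

A large outlier with features $u$ shifts the $j$-th median in the direction $\operatorname{sign}(u^\top(\theta-\theta^\star))\operatorname{sign}(u_j)$. It thus senses the iterate through the large entries of $u$, but acts through the signs of all its nonzero entries. We place these two patterns a quarter of a period apart, so that the outliers push the wave in resonance.

## 4 Related works

The closest work is Sun and Ye (2021). They use the matrices $\Sigma_\lambda$ to show that exact cyclic coordinate descent can be $d^2$ times slower than its randomized version. We borrow their example and its weakly damped mode. Lee and Wright (2019) show that random permutations repair this example. These results concern running time, and all the methods involved converge to the minimizer.

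A slow rate does not by itself imply a large statistical error. Indeed, the method of Section 5 coincides with exact cyclic CGD when $\epsilon=0$, and loses only a constant. Sun and Ye also ask whether all deterministic coordinate methods are much slower than randomized ones. Theorem 3 answers the analogous question for the statistical error of cycling rules.

Upper bounds for exact cyclic methods are given by Beck and Tetruashvili (2013), Li et al. (2018) and Kamri et al. (2025). Theorem 1 follows the usual scheme of combining sufficient decrease with a gradient bound. Its sharp constant comes from bounding the gradient in the middle of a cycle. For inexact updates, Tappenden et al. (2016) and Maia et al. (2022) prove upper bounds for randomized and cyclic methods respectively. We know of no earlier lower bound separating the limiting errors of the two.

In robust distributed learning, Boudou et al. (2026) show that aggregation rules such as the coordinate-wise trimmed mean can destroy the co-coercivity of convex gradients, and study the consequences for stability. Theorem 4 exploits a related defect of coordinate-wise medians. Its point is that the same estimated gradient field is harmless in one update order and destructive in another.

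The proof of Theorem 3 uses convex interpolation, as in Taylor et al. (2017). For coordinate-wise smooth functions, Kamri et al. (2025) give necessary pairwise conditions and show that they are not sufficient. Our Lemma 2 shows that they suffice up to a logarithmic factor. It combines the convex envelope construction of Azagra et al. (2018) with the standard use of $\ell_p$ norms with logarithmic $p$. The distance property of our walk is of the kind used in tree codes (Schulman, 1996). The uniform control of MOM through VC dimension is as in Depersin (2020).

## 5 Theoretical guarantee with soft-thresholding

For risks that are not strongly convex, [GM] replace $\hat g_j$ in (1) by
$$\tilde g_j=\operatorname{sign}(\hat g_j)\,(|\hat g_j|-\epsilon_j)_+ .$$
They regard this as a proof device that strong convexity makes unnecessary. Under cycling, it removes the dimension factor.

**Proposition 1.** *In the setting of Theorem 1, the iterations using $\tilde g_j$ satisfy*
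$$\mathcal E(\theta^{(kd)})\le\Big(1+\frac{2\lambda}{A_d}\Big)^{-k}\mathcal E(\theta^{(0)})+8\,\frac{\|\epsilon\|^2}{2\lambda}.$$

Unlike random sampling, this remedy requires knowing an error vector.

## 6 Conclusion

Without thresholding, deterministic cycling costs robust CGD a factor $d^2$ in statistical error, up to logarithms for the best rule. For MOM, this appears both in the excess risk and in the tolerated corruption rate. The constants in Theorems 3 and 4 are far from optimized, so these results describe the scaling with $d$ rather than the behaviour in small dimension. We leave open whether the logarithm in Theorem 3 is needed. We also leave open whether Theorem 4 extends to trimmed means, or to blocks redrawn at every step.

## A Proofs

### A.1 Proofs of Theorem 1 and Proposition 1

We use three standard facts. First, strong convexity gives $2\lambda\mathcal E\le\|g\|^2$. Second, a step $\Delta_j=-(g_j+\xi_j)$ made with error $\xi_j$ changes the risk by at most
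$$g_j\Delta_j+\tfrac12\Delta_j^2=-\tfrac12\Delta_j^2-\xi_j\Delta_j=\tfrac12(\xi_j^2-g_j^2),\tag{3}$$
with equality for quadratics whose Hessian has unit diagonal. Third,
$$|g_j(\theta')-g_j(\theta)|\le\|\theta'-\theta\|_1.\tag{4}$$

To see (4), take an exact step from $\theta'$ on the convex function $R-\langle g(\theta),\cdot\rangle$, which is minimal at $\theta$. This gives
$$R(\theta')-R(\theta)-\langle g(\theta),\theta'-\theta\rangle\ge\tfrac12(g_j(\theta')-g_j(\theta))^2.$$
Adding the symmetric inequality for $\theta'=\theta+he_k$ yields $(g_j(\theta')-g_j(\theta))^2\le h^2$. Changing one coordinate at a time gives (4).

Let $\Gamma=1/(2\sin\frac\pi{2d+4})$, so that $A_d=4(1+\Gamma)^2$.

**Lemma 1.** *Consider a cycle from $\theta$ to $\theta^+$, with excess risks $\mathcal E$ and $\mathcal E^+$ at these points. Let $\xi_j$ be the error made when updating coordinate $j$, and suppose $\|\xi\|\le\varepsilon$. Put $\delta=\|\theta^+-\theta\|$ and $F=A_d\varepsilon^2/(2\lambda)$. Then:*

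*(i) $\mathcal E^+\le\mathcal E-\frac12\delta^2+\varepsilon\delta$;*

*(ii) some iterate $\theta'$ of the cycle satisfies $\sqrt{2\lambda\mathcal E(\theta')}\le\varepsilon+\Gamma\delta$;*

*(iii) $(\mathcal E^+-F)_+\le(1+2\lambda/A_d)^{-1}(\mathcal E-F)_+$.*

*Proof.* Summing (3) gives (i).

For (ii), relabel the coordinates in their order of update, and let $\theta'$ be the iterate after $m=\lceil d/2\rceil$ steps. Just before its update, $g_j=-\xi_j-\Delta_j$. Just after, $g_j$ lies between this value and $-\xi_j$, by convexity and smoothness. Hence (4) gives
$$|g_j(\theta')|\le|\xi_j|+\sum_{k=j}^m|\Delta_k|\quad(j\le m),\qquad |g_j(\theta')|\le|\xi_j|+\sum_{k=m+1}^j|\Delta_k|\quad(j>m).$$
The $m\times m$ triangular matrix of ones has operator norm $1/(2\sin\frac\pi{4m+2})\le\Gamma$. Therefore $\|g(\theta')\|\le\varepsilon+\Gamma\delta$, which proves (ii).

By (3), $\mathcal E^+\le\mathcal E(\theta')+\varepsilon^2/2$. As $\lambda\le1$, we get $2\lambda\mathcal E^+\le(2\varepsilon+\Gamma\delta)^2$. If $\delta\le2\varepsilon$, this gives $\mathcal E^+\le F$. Otherwise, by (i),
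$$2\lambda(\mathcal E^+-F)\le\tfrac{A_d}4(\delta^2-4\varepsilon^2)\le\tfrac{A_d}2\delta(\delta-2\varepsilon)\le A_d(\mathcal E-\mathcal E^+),$$
which rearranges to (iii). ∎

Theorem 1 follows by iterating (iii) with $\varepsilon=\|\epsilon\|$. ∎

For Proposition 1, note that $\tilde g_j$ lies between $0$ and $g_j$, and that $|\tilde g_j-g_j|\le2\epsilon_j$. By (3), each step decreases the risk by at least $\Delta_j^2/2$. Lemma 1(ii) with $\varepsilon=2\|\epsilon\|$ then gives
$$2\lambda\mathcal E^+\le8\|\epsilon\|^2+2\Gamma^2\delta^2\le8\|\epsilon\|^2+A_d(\mathcal E-\mathcal E^+).$$
Rearranging and iterating concludes the proof. ∎

### A.2 Proof of Theorem 2

Let $\varphi=\pi/(2d)$, $\epsilon_j=\sin((2j-1)\varphi)$ and
$$\hat g_j=g_j+\max(-\epsilon_j,\min(g_j,\epsilon_j)).$$
Let $S$ be the strictly lower triangular matrix of ones. Put $w=\epsilon+2(1-\lambda)S\epsilon$ and $\theta^{(0)}=\theta^\star-\Sigma_\lambda^{-1}w$.

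Suppose that each coordinate $k<j$ has been increased by $2\epsilon_k$. Then $g_j=-w_j+2(1-\lambda)(S\epsilon)_j=-\epsilon_j$. So coordinate $j$ increases by $2\epsilon_j$, after which $g_j=\epsilon_j$. It follows that the backward sweep undoes the forward sweep step by step, and the trajectory is periodic. Since $\xi_j=g_j$ at each step, the risk is constant by (3).

Let $v_j=\cos((2j-1)\varphi)$. Then $v\perp\mathbf 1$, $v\perp\epsilon$ and $\|v\|=\|\epsilon\|$. The identity $\sum_{k\le j}\epsilon_k=(1-\cos 2j\varphi)/(2\sin\varphi)$ gives
$$w=\lambda\epsilon+(1-\lambda)\Big(\frac{\mathbf 1}{\sin\varphi}-v\cot\varphi\Big).$$
Since $\Sigma_\lambda v=\lambda v$, we obtain
$$2\lambda\mathcal E(\theta^{(0)})=\lambda w^\top\Sigma_\lambda^{-1}w\ge\frac{\langle w,v\rangle^2}{\|v\|^2}=(1-\lambda)^2\cot^2(\varphi)\,\|\epsilon\|^2.\qquad∎$$

### A.3 Proof of Theorem 3

**Lemma 2.** *Let $0<\lambda\le1/8$ and $T\ge3$. Let $(y_t,h_t,f_t)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ be at most $T$ triples, and put $D_{st}=f_s-f_t-\langle h_t,y_s-y_t\rangle$. Suppose that for all $s,t$ we can write $h_s-h_t=p_{st}+q_{st}$ with*
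$$D_{st}\ge32\log(T)\|p_{st}\|_\infty^2+4\|q_{st}\|^2+\lambda\|y_s-y_t\|^2.$$
*Then some $R$ satisfying Assumption 1 has $R(y_t)=f_t$ and $\nabla R(y_t)=h_t$ for all $t$.*

*Proof.* Replace $f_t$ by $f_t-\frac\lambda2\|y_t\|^2$, $h_t$ by $h_t-\lambda y_t$ and $q_{st}$ by $q_{st}-\lambda(y_s-y_t)$. Since $4\lambda^2\le\lambda/2$, the new data satisfy
$$D_{st}\ge32\log(T)\|p_{st}\|_\infty^2+2\|q_{st}\|^2.$$
It suffices to interpolate them by a convex $f$ with coordinate Lipschitz constants $1/2$, and to take $R=f+\frac\lambda2\|\cdot\|^2$.

Let $k=2\log T\ge 2$ and define
$$\mathcal N(x)=\Big(\sum_{s,t:\,p_{st}\ne0}\frac{|\langle p_{st},x\rangle|^k}{\|p_{st}\|_\infty^k}\Big)^{1/k},\qquad\psi(x)=\frac{\|x\|^2}8+\frac{\mathcal N(x)^2}{64k}.$$
We have $\mathcal N(e_j)^2\le T^{4/k}<8$. The inequality $\|u+v\|_k^2+\|u-v\|_k^2\le2\|u\|_k^2+2(k-1)\|v\|_k^2$ (Ball et al., 1994) therefore gives
$$\psi(x+\beta e_j)+\psi(x-\beta e_j)-2\psi(x)\le\beta^2/2.\tag{5}$$
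Moreover,
$$|\langle h_s-h_t,x\rangle|\le\|p_{st}\|_\infty\mathcal N(x)+\|q_{st}\|\|x\|\le\psi(x)+D_{st}.$$

Put $\ell_t(x)=f_t+\langle h_t,x-y_t\rangle$ and $\psi_s(x)=\ell_s(x)+\psi(x-y_s)$. Then
$$\psi_s(x)-\ell_t(x)=D_{st}+\langle h_s-h_t,x-y_s\rangle+\psi(x-y_s)\ge0.$$
Let $f(x)$ be the infimum of $\sum_i\mu_i\psi_{s_i}(x_i)$ over all indices $s_i$ and all finite convex combinations $x=\sum_i\mu_ix_i$. This function is convex and satisfies $\ell_t\le f\le\psi_t$. Hence $f(y_t)=f_t$ and $h_t\in\partial f(y_t)$.

Shifting all the $x_i$ by $\pm\beta e_j$ shows that $f$ also satisfies (5). Thus $\beta\mapsto f(x+\beta e_j)$ is convex, and becomes concave after subtracting $\beta^2/4$. It therefore has a $\frac12$-Lipschitz derivative. Finally, a convex function that has all its partial derivatives is differentiable. ∎

We now prove the theorem. Let $r=3\log T$, and let $B$ be a large absolute constant, fixed in Steps 3 and 4. Choose an irrational number
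$$M\in\Big[\frac d{2B^2r\lambda},\ \frac d{B^2r\lambda}\Big].$$
By taking the constant of the theorem small enough in terms of $B$, we may assume that $d$ is large, $r\le d/600$, $\lambda\le B^{-2}$ and $M\ge1$. The constants in Steps 1–3 do not depend on $B$.

**Step 1. The trajectory.** Let $b_0,\dots,b_{T-1}$ be independent fair bits, and let $v_0=\theta^{(0)}=0$. At time $t$, the rule selects $j_t$. We obtain $v_{t+1}$ from $v_t$ by setting coordinate $j_t$ to $b_t$. We obtain $\theta^{(t+1)}$ from $\theta^{(t)}$ by setting that coordinate to $\frac{t+1}T(M+b_t)$. Write $\rho_{st}=\|v_s-v_t\|_1$.

Suppose that $s\le u\le t$ and that the steps $u,\dots,t-1$ lie in one cycle. They involve distinct coordinates, and the indicators of $b_i\ne v_{s,j_i}$ for $u\le i<t$ are independent fair bits. By Hoeffding's inequality,
$$\rho_{st}\ge(t-u)/4-r$$
except with probability at most $\exp(-2r)=T^{-6}$. By a union bound, we can fix the bits so that this holds for all such triples. We claim that then
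$$\min(|t-s|,d)\le24(\rho_{st}+r)\quad\text{for all }s,t\le T.\tag{6}$$

Indeed, take $s\le t$ and let $u$ be the largest multiple of $d$ not exceeding $t$. If $u\le s$, use the triple $(s,s,t)$. Otherwise we have both
$$\rho_{st}\ge\tfrac14(t-u)-r\qquad\text{and}\qquad \rho_{st}\ge\rho_{su}-(t-u)\ge\tfrac14\min(u-s,d)-r-(t-u).$$
Five times the first inequality plus the second gives (6).

**Step 2. The gradients.** Let $m_{t,j}=r+\min\{\rho_{tu}:u<T,\ j_u=j\}$. Then
$$r\le m_{t,j}\le2d,\qquad m_{t,j_t}=r,\qquad|m_{s,j}-m_{t,j}|\le\rho_{st}.$$
If $v_{s,j}\ne v_{t,j}$, then $j$ is visited between times $s$ and $t$. In that case (6) gives $m_{t,j}\le r+\min(|t-s|,d)\le25(\rho_{st}+r)$.

For $\mu\ge1$, at most $49\mu$ coordinates have $m_{t,j}\le\mu$. This is trivial if $24\mu\ge d$. Otherwise, by (6), each of them is visited within $24\mu$ steps of $t$. Consequently,
$$\sum_{j\in J}m_{t,j}\ge\max\big(|J|^2/98,\ r|J|\big)\quad\text{for every }J\subset[d].\tag{7}$$

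For $d\le t\le T$, set $G_{t,j}=m_{t,j}$ if $v_{t,j}=1$, and $G_{t,j}=-10^{-6}m_{t,j}$ otherwise. The bounds above give
$$|G_{s,j}-G_{t,j}|\le C\big(\rho_{st}+r|v_{s,j}-v_{t,j}|\big),\qquad\langle G_t,v_t-v_s\rangle\ge c(\rho_{st}^2+r\rho_{st}).\tag{8}$$
By (6) with $s=0$, the vector $v_t$ has at least $d/25$ ones. Hence (7) gives $\langle G_t,\mathbf 1\rangle\ge10^{-5}d^2$.

Put $w_t=M\mathbf 1+v_t$ and $Z_t=\langle G_t,w_t\rangle/(Md^2)$. Then $10^{-5}\le Z_t\le4$, and (8) implies $|Z_s-Z_t|\le C\rho_{st}/d$. The vectors $U_t=G_t/Z_t$ therefore satisfy (8) as well, together with
$$\langle U_t,w_t\rangle=Md^2,\qquad\|U_t\|_\infty\le Cd,\qquad|U_{t,j_t}|\le Cr.$$

**Step 3. The risk.** For $d\le t\le T$, let $\alpha_t=t/T$ and
$$y_t=\alpha_tw_t,\qquad h_t=\frac{\alpha_tU_t}{Br},\qquad f_t=\frac{\alpha_t^2Md^2}{2Br}.$$
Add the triple $(0,0,0)$, regarded as a copy of the index $d$ with $\alpha=0$. For any two indices, write $\rho=\rho_{st}$. A direct computation and (8) give
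$$\begin{aligned}Br\,D_{st}&=\tfrac12(\alpha_s-\alpha_t)^2Md^2+\alpha_s\alpha_t\langle U_t,v_t-v_s\rangle\\&\ge\tfrac12(\alpha_s-\alpha_t)^2Md^2+c\,\alpha_s\alpha_t(\rho^2+r\rho).\end{aligned}$$
By (8), we can also write $h_s-h_t=p_{st}+q_{st}$ with
$$\|p_{st}\|_\infty\le\frac C{Br}\big(d|\alpha_s-\alpha_t|+\min(\alpha_s,\alpha_t)\rho\big),\qquad\|q_{st}\|^2\le\frac C{B^2}\alpha_s\alpha_t\rho.$$
Finally, $\|y_s-y_t\|^2\le8M^2d(\alpha_s-\alpha_t)^2+2\alpha_s\alpha_t\rho$. Using $M\ge1$, $\lambda M\le d/(B^2r)$ and $\lambda\le B^{-2}$, we obtain
$$r\|p_{st}\|_\infty^2+\|q_{st}\|^2+\lambda\|y_s-y_t\|^2\le\frac CBD_{st}.$$
For $B$ large, Lemma 2 provides an interpolating risk $R$. It has $\theta^\star=0$ and $R(0)=0$.

**Step 4. The estimators.** For $t\ge d$, every coordinate was updated in the last $2d$ steps. Hence
$$\|\theta^{(t)}-y_t\|_1\le2d^2(M+1)/T\le1.$$
For $t<d$, we similarly have $\|\theta^{(t)}\|_1\le1$. By (4), in both cases $|g_{j_t}(\theta^{(t)})|\le1+C/B\le2$. Also, each step of the trajectory has length at most $1+2d(M+1)/T\le2$.

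Define $\hat g_{j_t}(\theta^{(t)})=\theta^{(t)}_{j_t}-\theta^{(t+1)}_{j_t}$ for $t<T$, and $\hat g_j(\theta)=g_j(\theta)$ in all other cases. This is consistent because the iterates are distinct: as $M$ is irrational, an entry $\frac tT(M+b)$ cannot occur before time $t$. These estimators have error vector $\epsilon=4\cdot\mathbf 1$, and they make (1) follow our trajectory. By convexity,
$$\mathcal E(\theta^{(T)})\ge f_T-\|h_T\|_\infty\ge\frac{Md^2/2-Cd}{Br}\ge\frac{d^3}{8B^3r^2\lambda}.$$
Since $\|\epsilon\|^2=16d$, the theorem follows. ∎

### A.4 Proof of Theorem 4

We use the variable $x=\theta-\theta^\star$ and the notation
$$a=N^{-1/2}=\sqrt{24\eta},\qquad\tau(x)^2=\sigma^2+2\mathcal E(x).$$
Here $\lambda=1/2$ and $4\mathcal E(x)=\|x\|^2+(\mathbf 1^\top x)^2$. Throughout, $d$ is larger than a suitable absolute constant.

We first define the outliers for (c). Fix $\kappa=1/100$, $\nu=\kappa/24$ and the integer $q=288/(\kappa\nu)$. Let $\phi_j=2\pi j/d$, let $\mathcal G$ be the set of multiples of $q$ in $[d]$, and put
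$$J_1=\{j\notin\mathcal G:\phi_j\in[\tfrac{3\pi}2,\tfrac{3\pi}2+\nu]\},\qquad J_2=\{j\notin\mathcal G:\phi_j\in[0,\nu]\}.$$
These sets are disjoint and satisfy $\nu d/9\le|J_h|\le\nu d/6$. Define
$$u_1=\frac q{\sqrt d}\sum_{j\in\mathcal G}\cos(\phi_j)e_j+\frac1d\sum_{j\in J_1}e_j,\qquad u_2=\frac q{\sqrt d}\sum_{j\in\mathcal G}\sin(\phi_j)e_j+\frac1d\sum_{j\in J_2}e_j.$$
Let $Q_0$ be uniform on the two points $(Nu_h,Nu_h^\top\theta^\star)$, which we call outliers of type $h=1,2$.

**Lemma 3.** *Let $N,K\ge Cd$ and $\xi_j=\hat g_j-g_j$. With probability at least $1-\exp(-cK)$, the following hold for all $x\in\mathbb R^d$.*

*(H1) For all $j$, $|\xi_j(x)|\le a\tau(x)$.*

*If $Q=Q_0$, then in addition:*

*(H2) For $j\notin\mathcal G\cup J_1\cup J_2$, $|\xi_j(x)|\le a\tau(x)/q$.*

*(H3) If $j\in J_h$ and $|u_h^\top x|\ge a\sqrt d\,\tau(x)$, then $\operatorname{sign}(u_h^\top x)\,\xi_j(x)\ge\kappa a\tau(x)$.*

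*Proof.* Fix $x$ and $j$. Let $W$ be the error of one block average, divided by $a\tau(x)$. Let $W'$ be the same quantity with the outliers' partial derivatives replaced by zero.

For an inlier, the partial derivative divided by $\tau(x)$ is a product of two jointly Gaussian standard variables. After multiplication by the inlier indicator, it has standard deviation $v\in[0.7,1.8]$ and bounded third moment. Also, $|\mathbb EW'|\le\eta\sqrt N\le a$. The Berry–Esseen theorem gives
$$\sup_s|\mathbb P(W'\le s)-\Phi(s/v)|\le Ca,$$
where $\Phi$ is the standard Gaussian distribution function. When $Q=Q_0$, the same holds, with another $v\in[0.7,1.8]$, conditionally on the block containing no outlier of type $h$. We deduce three estimates.

- We have $\mathbb P(W\ne W')\le\eta N=1/24$ and $\Phi(1/1.8)>0.7$. So each of the events $W\le1$ and $W\ge-1$ has probability at least $0.6$.
- In case (H2), $W=W'$. So each of the events $W\le1/q$ and $W\ge-1/q$ has probability at least $1/2+c$.
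- In case (H3), suppose that $u_h^\top x>0$, the other sign being symmetric. Outliers of the other type contribute zero to $W$. Each outlier of type $h$ contributes at least $N/\sqrt d\ge10$. Hence
$$\mathbb P(W\le\kappa)\le\exp(-1/48)\,\Phi(\kappa/0.7)+\Phi(-5)+Ca\le0.497.$$

For fixed $j$, a block average is an affine function of $x$. Its coefficients form a vector in $\mathbb R^{d+1}$, and these vectors are i.i.d. across blocks. Each event above says that this vector lies in a half-space.

Half-spaces have VC dimension $d+2$. By the VC and bounded differences inequalities (see Boucheron et al., 2013), their empirical frequencies are all within $C\sqrt{d/K}+s$ of their probabilities, except with probability $\exp(-2Ks^2)$. Take $s$ to be a small constant and apply a union bound over $j$. Each required inequality then holds for a strict majority of the blocks, simultaneously for all $x$. It therefore holds for the median. ∎

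We work on this event from now on.

**Step 1. The upper bounds.** Under uniform sampling, (3) and (H1) give
$$\mathbb E\,\mathcal E(\theta^{(t+1)})\le\Big(1-\frac1{2d}+a^2\Big)\mathbb E\,\mathcal E(\theta^{(t)})+\frac{a^2\sigma^2}2.$$
For $a^2\le1/(4d)$, the limit superior is at most $2da^2\sigma^2$. This proves (a).

Now consider a cycle from $x$ to $x^+$. Write $\tau=\tau(x)$, $b=a\sqrt d\,\tau$ and $\delta=\|x^+-x\|$, and let $\xi_j$ be the errors made during the cycle. By (3), each step changes $\tau^2$ by exactly $\xi_j^2-g_j^2$. Since $(1+a^2)^d\le4$, every iterate $x'$ of the cycle satisfies
$$\tau(x')\le2\tau,\qquad|\xi_j|\le2a\tau,\qquad\|\xi\|\le2b,\qquad\tau(x')^2\ge\tau^2-(\delta+2b)^2.\tag{9}$$
The last bound uses $g_j=-\Delta_j-\xi_j$.

Lemma 1 thus applies with $\varepsilon=2b$ and $F=4A_db^2=\mu(\sigma^2+2\mathcal E)$, where $\mu=4A_da^2d$. With $\gamma=(1+1/A_d)^{-1}$, it gives
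$$\mathcal E^+\le\mathcal E-\tfrac14\delta^2+4b^2,\qquad\mathcal E^+\le\max\big(F,\ \gamma\mathcal E+(1-\gamma)F\big).\tag{10}$$
If $\eta\le c/d^3$, then $\mu\le1/4$. The second inequality then yields $\mathcal E^+-2\mu\sigma^2\le\frac{1+\gamma}2(\mathcal E-2\mu\sigma^2)_+$, which proves (b).

**Step 2. The weakly damped mode.** From now on, $Q=Q_0$ and the order is $1,\dots,d$. The updates of a cycle read
$$x_j^++\frac12\sum_{k<j}x_k^++\frac12\sum_{k>j}x_k=-\xi_j,\qquad j\in[d].\tag{11}$$
The map $v\mapsto(2\pi i+\log(2-\exp v))/d$ sends the complex disc $|v|\le8/d$ into itself. It therefore has a fixed point, which satisfies $v=2\pi i/d+O(d^{-2})$. The number $\omega=\exp v$ satisfies
$$\omega^d=2-\omega,\qquad|\omega^d|=1+O(d^{-2}),\qquad\omega^{j-1}=\exp(i\phi_j)+O(1/d)\quad(j\in[d]).$$

Define the amplitude
$$z=z_1+iz_2=d^{-1/2}\sum_j(\omega^{j-1}-1)x_j,$$
and define $z^+$ similarly from $x^+$. Then
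$$|z|\le6\sqrt{\mathcal E}\le5\tau,\qquad z=d^{-1/2}\sum_j\exp(i\phi_j)x_j+O\big(\sqrt{\mathcal E/d}\big).\tag{12}$$

Multiply (11) by $2(1-\omega)\omega^{j-1}$ and sum over $j$. The coefficient of $x_k^+$ is $(2-\omega)\omega^{k-1}-\omega^d=\omega^d(\omega^{k-1}-1)$, and that of $x_k$ is $1-\omega^{k-1}$. Hence $\omega^dz^+=z+\zeta$, where
$$\zeta=\frac{2(\omega-1)}{\sqrt d}\sum_j\omega^{j-1}\xi_j=\frac{4\pi i}{d^{3/2}}\sum_j\exp(i\phi_j)\xi_j+O(b/d^2).\tag{13}$$
In particular, $|\zeta|\le Cb/d$.

**Step 3. The outliers sense the amplitude.** Put $S=\delta+b+\sqrt{\mathcal E/d}$. We show that every iterate $x'$ of the cycle satisfies
$$|u_h^\top x'-z_h|\le CS,\qquad h=1,2.\tag{14}$$
Subtracting consecutive equations in (11) gives
$$x_j^+-x_{j-1}^+=(x_j-x_j^+)-2(\xi_j-\xi_{j-1}).$$
Therefore $\big(\sum_{j\ge2}(x_j-x_{j-1})^2\big)^{1/2}\le3\delta+8b$.

Let $y_j=\exp(i\phi_j)x_j$. Split $[d]$ into consecutive groups of $q$ indices and a remainder. This gives
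$$\Big|\sum_jy_j-q\sum_{j\in\mathcal G}y_j\Big|\le q\sum_{j\ge2}|y_j-y_{j-1}|+q\|x\|\le C\sqrt d\,S.$$
The entries $1/d$ of $u_h$ contribute at most $\|x\|/\sqrt d$ to $u_h^\top x$. Together with (12), this proves (14) for $x'=x$. The general case follows from $\|u_h\|\le C$ and $\|x'-x\|\le\delta$.

**Step 4. The outliers increase the amplitude.** Let $\chi_j=\operatorname{Re}(\bar z\,i\exp(i\phi_j))=z_2\cos\phi_j-z_1\sin\phi_j$. We claim that
$$\sum_j\chi_j\xi_j\ge a\tau d\,(c|z|-CS).\tag{15}$$
The sum is always at least $-2a\tau d|z|$. If $\delta>\tau/4$, then $|z|\le20S$ by (12), and (15) follows.

Otherwise, (9) gives $\tau(x')\ge\tau/2$ throughout the cycle. Let $j\in J_h$. If $|z_h|$ exceeds a large enough multiple of $S$, then by (14), $u_h^\top x'$ has the sign of $z_h$ and modulus at least $2b\ge a\sqrt d\,\tau(x')$. So (H3) gives $z_h\xi_j\ge\frac\kappa2a\tau|z_h|$. If not, then $|z_h\xi_j|\le Ca\tau S$. In both cases,
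$$z_h\xi_j\ge a\tau\big(\tfrac\kappa2|z_h|-CS\big).$$
Moreover, $|\chi_j-z_h|\le\nu|z|$ on $J_h$.

The coordinates in $\mathcal G$ contribute at least $-2a\tau d|z|/q$ to the sum. By (H2), so do the coordinates outside $\mathcal G\cup J_1\cup J_2$. Since $|z_1|+|z_2|\ge|z|$, we obtain (15) with
$$c=\frac{\kappa\nu}{18}-\frac{2\nu^2}3-\frac4q=\frac{\kappa\nu}{72}.$$

Now $|z^+|^2\ge|z|^2+2\operatorname{Re}(\bar z\zeta)-Cd^{-2}(|z|^2+|\zeta|^2)$. Combining this with (13) and (15), we find absolute constants $c_1,C_1>0$ such that
$$|z^+|^2\ge|z|^2+\frac bd\big(c_1|z|-C_1S\big)-\frac{C_1}{d^2}|z|^2.\tag{16}$$

**Step 5. An invariant region.** Let $B=\max(2C_1,16C_1^2/c_1^2)$, $H=20B/c_1$, $b_0=a\sigma\sqrt d$ and
$$V=|z|^2-B\mathcal E/d.$$
We show that the conditions
$$V\ge H^2b_0^2\qquad\text{and}\qquad\mathcal E\le4A_db^2\tag{17}$$
are preserved by a cycle.

The second condition says that $\mathcal E/(\sigma^2+2\mathcal E)\le\mu$. It clearly persists if $\mathcal E^+\le\mathcal E$. Otherwise, (10) gives $\mathcal E^+\le F\le\mu(\sigma^2+2\mathcal E^+)$. In both cases we also have $\mathcal E^+\le F\le Cd^2b^2$.

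The first condition gives $C_1\sqrt{\mathcal E/d}\le c_1|z|/4$. It also gives $|z|\ge Hb$, because $b^2=b_0^2+2a^2d\,\mathcal E$ and $\eta\le c/d^2$ ensures $2H^2a^2d^2\le B$. Combine (16) with the first inequality of (10) and with $C_1b\delta\le\frac{C_1}2(b^2+\delta^2)$. The terms in $\delta^2$ have a nonnegative total, so
$$V^+-V\ge\frac1d\Big(\frac{3c_1}4b|z|-5Bb^2\Big)-\frac{C_1}{d^2}|z|^2\ge\frac{|z|}d\Big(\frac{c_1}2b-\frac{C_1}d|z|\Big).$$

Put $c_2=c_1/(4C_1)$. If $|z|\le c_2db$, we obtain
$$V^+\ge V+\frac{c_1b|z|}{4d}.\tag{18}$$
If $|z|>c_2db$, then Step 2 gives $|z^+|\ge c_2db/2$. Since $\mathcal E^+\le Cd^2b^2$, for large $d$ we get
$$V^+\ge c_2^2d^2b^2/5\ge c_2^2d^2b_0^2/5.\tag{19}$$
In both cases, the first condition in (17) is preserved.

**Step 6. Conclusion.** Take $\theta^\star_j=-3Ha\sigma\cos\phi_j$. At $\theta^{(0)}=0$, we have $\mathcal E=\frac98H^2b_0^2\le C\sigma^2\eta d$. By (12), $z=(\frac32+O(d^{-1/2}))Hb_0$. So (17) holds initially, and hence after every cycle.

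Each cycle either increases $V$ by at least $c_1Hb_0^2/(4d)$, by (18), or ends with (19). After finitely many cycles, $V$ therefore stays above $c_2^2d^2b_0^2/5$. Since $\mathcal E\ge V/36$ and $b_0^2=24\sigma^2\eta d$, this proves the lower bound in (c).

Finally, suppose that $\eta\ge C/d^3$ with $C$ large. Then $c_2db=c_2ad^{3/2}\tau\ge5\tau\ge|z|$, so (18) applies to every cycle. As $b\ge a\sqrt d\,|z|/5$ and $|z|^2\ge V$, it gives
$$V^+\ge\Big(1+\frac{c_1a}{20\sqrt d}\Big)V.$$
Thus $\mathcal E(\theta^{(kd)})\ge V/36$ grows geometrically, which concludes the proof of Theorem 4. ∎
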